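\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\para}{\mathsf{par}}
\newcommand{\ivs}{\mathsf{ivs}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Rt}{\widetilde{R}}

\begin{document}

\title{A Simpler Analysis of the Response Time Bound for Typed DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In a typed DAG task, every vertex is tied to one type of core of a heterogeneous platform. Han, Guan, Sun, He, Deng and Liu bounded the worst-case response time of a single such task under any work-conserving scheduler. They showed that computing their bound is strongly NP-hard when the number $|S|$ of types is part of the input, and possible in time $O(|V|^{|S|+2})$ for a task with $|V|$ vertices. This paper gives a simpler proof of these results. The main idea is to count the vertices that cannot interfere with a path. They fall into disjoint intervals of the precedence order, so computing the bound becomes an ordinary longest path problem, with no overlapping sets to correct for and no domination relation. The computation takes $O(|V|^3+|V|^{|S|+1})$ arithmetic operations. Safety of the bound follows from one charging argument, and hardness from a direct encoding of Hamiltonian paths.
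\end{abstract}}

\maketitle

\section{Introduction}

Parallel real-time software is often described by a directed acyclic graph (DAG) of sequential jobs. When the platform combines CPUs, GPUs and other processors, each job may be restricted to one type of core, and the DAG is called \emph{typed}. Its worst-case response time (WCRT) cannot be read off a single simulation, since shortening a job can lengthen the schedule \cite{Graham1969}. One therefore looks for upper bounds.

Han et al.\ \cite{Han2018} improved a bound of Jaffe \cite{Jaffe1980} by charging a path only for the vertices that can compete with it for a core. Their main result concerns the resulting bound, \textbf{NEW-B-2}, and has three parts. The bound is safe for a single task under work-conserving scheduling, it is strongly NP-hard to compute for a variable number of types, and it is computable in polynomial time for a fixed number of types.

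Most of their proof goes into the last part. The vertices that interfere with a path form a union of overlapping sets. One long lemma shows that a recurrence counts each member of this union once, and another shows that a domination relation between partial solutions survives each step of a search.

This paper proves all three parts from the definitions.
\begin{itemize}
\item \textbf{Safety.} We charge for execution so that every instant costs at least one unit. This is the classical critical path argument with less bookkeeping.
\item \textbf{Hardness.} We unroll a graph into layers, so that the bound counts the distinct vertices of a walk. The reduction has no variable or clause gadgets.
\item \textbf{Computation.} This is the main simplification. The \emph{complement} of the interfering set splits into disjoint intervals (Lemma~\ref{l:gap}). Their weights simply add, and the bound becomes the length of a longest path in an acyclic graph. Neither of the two long lemmas is needed.
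\end{itemize}
With at least two types, the running time bound also improves by a factor of $|V|$. The only outside result we use, beyond graph search and topological sorting, is the NP-completeness of the Hamiltonian path problem.

\section{Preliminary}

\subsection{Task Model}

A platform has a set $S$ of types and $M_s\ge1$ cores of each type $s$. A \emph{typed DAG task} $G=(V,E,\gamma,c)$ is a DAG with one source $v_{src}$ and one sink $v_{snk}$, in which each vertex $v$ has a type $\gamma(v)\in S$ and a worst-case execution time (WCET) $c(v)\ge0$. Let $V_s$ be the set of vertices of type $s$, and put
\[
w(v)=c(v)/M_{\gamma(v)}.
\]
For $X\subseteq V$, we write $c(X)$ and $w(X)$ for the sums over $X$.

We write $u\prec v$ if $u\ne v$ and $G$ has a path from $u$ to $v$. Two vertices are \emph{comparable} if $u\preceq v$ or $v\preceq u$; in particular, a vertex is comparable with itself. A \emph{chain} is a possibly empty set of pairwise comparable vertices. We identify a path with its vertex set, and call it \emph{complete} if it runs from $v_{src}$ to $v_{snk}$.

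\subsection{Runtime Behavior}

The task runs alone on the platform. In a given execution, let $f(v)$ be the finish time of $v$. Let $r(v)$ be the latest finish time of a predecessor of $v$, with $r(v_{src})=0$. We call $v$ \emph{pending} during $[r(v),f(v))$. A vertex executes only while pending, on one core of its type at a time, and for at most $c(v)$ time units in total. Preemption and migration are allowed.

\begin{definition}
An execution is \emph{work-conserving} if all cores of type $s$ are busy whenever some pending vertex of type $s$ is not executing. The WCRT $R(G)$ is the supremum of $f(v_{snk})$ over all work-conserving executions.
\end{definition}

\subsection{Existing WCRT Bound}

\begin{definition}[\cite{Han2018}]
Let $\para(v)$ be the set of vertices of type $\gamma(v)$ that are incomparable with $v$. For a chain $C$, put
\[
\ivs(C)=\bigcup_{v\in C}\para(v),\qquad \Rt(C)=c(C)+w(\ivs(C)).
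\]
The bound \textbf{NEW-B-2} is $B(G)=\max_\pi\Rt(\pi)$, where $\pi$ ranges over the paths of $G$.
\end{definition}

Han et al.\ define these quantities for paths, and write $\ivs(\pi,s)$ for $\ivs(\pi)\cap V_s$. Allowing chains changes nothing. Every path is a chain, every chain lies in a complete path, and $\Rt$ does not decrease when vertices are added. Hence
\begin{equation}\label{e:chains}
B(G)=\max_{C\text{ chain}}\Rt(C)=\max_{\pi\text{ complete}}\Rt(\pi).
\end{equation}
Note also that a chain $C$ is disjoint from $\ivs(C)$.

\begin{example}\label{ex:fork}
Let $G$ consist of the three paths $v_{src}\to v_i\to v_{snk}$, $i=1,2,3$. The source and sink have type $1$ and WCET $0$, vertex $v_1$ has type $1$ and WCET $2$, and $v_2,v_3$ have type $2$ and WCET $1$. Take $M_1=1$ and $M_2=2$. The path through $v_1$ has $\ivs=\emptyset$ and $\Rt=2$. The path through $v_2$ has $\ivs=\{v_3\}$ and $\Rt=3/2$, and $v_3$ is symmetric. So $B(G)=2$.
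\end{example}

\section{The WCRT Bound and Its Complexity}

Theorems~\ref{t:safe}, \ref{t:hard} and \ref{t:alg} below are the three parts of the main result of \cite{Han2018}. Their proofs are independent of one another.

\subsection{WCRT Bound}

\begin{theorem}[\textbf{NEW-B-2}]\label{t:safe}
Every work-conserving execution of a typed DAG task $G$ finishes by time $B(G)$. That is, $R(G)\le B(G)$.
\end{theorem}

\begin{proof}
Walk back from the sink, always to a predecessor that finishes last. This gives a complete path $\pi$ whose pending intervals partition $[0,f(v_{snk}))$. Charge each vertex of $\pi$ at rate $1$ while it executes, and each $u\in\ivs(\pi)$ at rate $1/M_{\gamma(u)}$ while it executes. The total charge is at most $\Rt(\pi)$.

At any time before $f(v_{snk})$, some $v\in\pi$ is pending. Either $v$ executes, or $M_{\gamma(v)}$ other vertices of its type do. These lie in $\para(v)$, because the ancestors of $v$ have finished and its descendants are not yet pending. The total rate is thus always at least $1$, and $f(v_{snk})\le\Rt(\pi)\le B(G)$.
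\end{proof}

The other bound of \cite{Han2018}, \textbf{NEW-B-1}, and the bound of \cite{Jaffe1980} follow at once. In our notation they are, respectively,
\begin{align*}
B_1(G)&=w(V)+\max_\pi\{c(\pi)-w(\pi)\},\\
B_0(G)&=w(V)+\bigl(1-1/\max_s M_s\bigr)\max_\pi c(\pi).
\end{align*}

\begin{corollary}
$B(G)\le B_1(G)\le B_0(G)$. Moreover, $B$ and $B_1$ are \emph{self-sustainable}: neither grows when some $M_s$ grows.
\end{corollary}

\begin{proof}
We have $B_1(G)=\max_\pi\{c(\pi)+w(V\setminus\pi)\}$ and $\ivs(\pi)\subseteq V\setminus\pi$, which gives the first inequality. The second holds since $w(v)\ge c(v)/\max_sM_s$. Adding cores does not increase $w$, and leaves $c$ and $\ivs$ unchanged.
\end{proof}

Both inequalities are strict in Example~\ref{ex:fork}, where the three bounds are $2$, $7/2$ and $4$.

\subsection{Strong NP-Hardness}

Deciding whether an undirected graph has a path through all its vertices is NP-complete \cite[Problem GT39]{GJ1979}. We turn each vertex of such a graph into a type.

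\begin{theorem}\label{t:hard}
If the number of types is part of the input, computing $B(G)$ is strongly NP-hard. This holds even with one core of each type and all WCETs in $\{0,1\}$.
\end{theorem}

\begin{proof}
Let $H$ be a graph with $N\ge2$ vertices. Take its vertices as the types, with one core each, and build $G$ as follows.
\begin{itemize}
\item For each type $x$, create vertices $(x,1),\dots,(x,N)$ with WCET $0$ and a vertex $p_x$ with WCET $1$, all of type $x$.
\item Add an edge $(x,i)\to(y,i+1)$ whenever $x$ and $y$ are adjacent in $H$ and $i<N$.
\item Join a source to all these vertices, and all of them to a sink. Both have WCET $0$ and an arbitrary type.
\end{itemize}
The complete path through $p_x$ has $\Rt=1<N$. The other complete paths spell out exactly the walks of $H$ with at most $N$ terms. Such a path $\pi$ has $c(\pi)=0$, and $p_x\in\ivs(\pi)$ if and only if the walk visits $x$. So $\Rt(\pi)$ is the number of distinct vertices of the walk. By \eqref{e:chains}, $B(G)\ge N$ if and only if $H$ has a Hamiltonian path.
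\end{proof}

Zero WCETs are not essential. Replacing each $c(v)$ by $(|V|+1)c(v)+1$ multiplies each $\Rt(\pi)$ by $|V|+1$ and then adds between $0$ and $|V|$. The same reduction therefore works with the threshold $(|V|+1)N$.

\subsection{Computation Algorithm}\label{s:alg}

The sets $\para(v)$ along a chain overlap, so we look at what they leave out. Extend $\prec$ by two symbols $\bot$ and $\top$, with $\bot\prec v\prec\top$ for all $v\in V$.

\begin{definition}
For $a\prec b$ in $V_s\cup\{\bot,\top\}$, let
\begin{align*}
\gap_s(a,b)&=\{u\in V_s : a\prec u\preceq b\},\\
d_s(a,b)&=w(\gap_s(a,b)).
\end{align*}
Let $a_1\prec\dots\prec a_h$, $h\ge0$, be the vertices of type $s$ in a chain $C$, and put $a_0=\bot$ and $a_{h+1}=\top$. The \emph{gaps of $C$ of type $s$} are the sets $\gap_s(a_j,a_{j+1})$ for $0\le j\le h$.
\end{definition}

\begin{example}
For the path through $v_2$ in Example~\ref{ex:fork}, the gaps of type $1$ are $\{v_{src}\}$, $\{v_1,v_{snk}\}$ and $\emptyset$. Those of type $2$ are $\{v_2\}$ and $\emptyset$. Only the interfering vertex $v_3$ is in no gap.
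\end{example}

\begin{lemma}\label{l:gap}
For every chain $C$ and type $s$, the set $V_s\setminus\ivs(C)$ is the disjoint union of the gaps of $C$ of type $s$. Consequently
\begin{equation}\label{e:gap}
\Rt(C)=w(V)+c(C)-\sum_{X\text{ gap of }C}w(X).
\end{equation}
\end{lemma}

\begin{proof}
A vertex $u\in V_s$ is outside $\ivs(C)$ exactly when it is comparable with every $a_j$. Such a vertex lies in $\gap_s(a_j,a_{j+1})$ for exactly one $j$, the largest with $a_j\prec u$. Conversely, a vertex in a gap is comparable with every $a_j$ by transitivity. Summing over the types gives \eqref{e:gap}.
\end{proof}

Each gap is determined by its two ends. To evaluate \eqref{e:gap} while climbing a chain, it is therefore enough to remember the last vertex of each type.

\begin{definition}
A \emph{state} is a vector $x=(x_s)_{s\in S}$ with $x_s\in V_s\cup\{\bot\}$. Write $x\prec v$ if $x_s\prec v$ for all $s$, and let $x[v]$ be $x$ with its entry of type $\gamma(v)$ replaced by $v$. The \emph{state graph} consists of the states, a terminal node $t$, and the following arcs out of each state $x$:
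\begin{itemize}
\item for each $v\in V$ with $x\prec v$, an arc to $x[v]$ with label $v$ and length $c(v)-d_{\gamma(v)}(x_{\gamma(v)},v)$;
\item an arc to $t$ with length $w(V)-\sum_s d_s(x_s,\top)$.
\end{itemize}
\end{definition}

Number the vertices topologically, with $\bot$ first. A labeled arc raises one entry and keeps the others, so it leads to a lexicographically larger state. Hence the state graph is acyclic, and Algorithm~\ref{a:main} computes the length $F(x)$ of a longest path from each state $x$ to $t$.

\begin{algorithm}
\caption{Computing $B(G)$}\label{a:main}
\begin{algorithmic}[1]
\STATE tabulate $\prec$ and all values $d_s(a,b)$
\FOR{each state $x$, in decreasing lexicographic order}
\STATE $F(x)\gets w(V)-\sum_s d_s(x_s,\top)$
\FOR{each $v\in V$ with $x\prec v$}
\STATE $s\gets\gamma(v)$
\STATE $F(x)\gets\max\{F(x),\ c(v)-d_s(x_s,v)+F(x[v])\}$
\ENDFOR
\ENDFOR
\RETURN $F(\bot,\dots,\bot)$
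\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:alg}
For every typed DAG task, Algorithm~\ref{a:main} returns $B(G)$ in $O(|V|^3+|V|^{|S|+1})$ arithmetic operations. This is within $O(|V|^{|S|+2})$, and is polynomial for fixed $|S|$.
\end{theorem}

\begin{proof}
Start at $(\bot,\dots,\bot)$ and follow arcs labeled $v_1,\dots,v_i$. The state reached holds the last label of each type, and $v_i$ is one of its entries. So the labels increase, and the possible next labels are exactly the vertices above $v_i$ (all vertices if $i=0$). Paths from $(\bot,\dots,\bot)$ to $t$ thus correspond one to one with chains $C$.

On the path of $C$, the arc labeled $v$ adds $c(v)$ and subtracts the weight of the gap ending at $v$. The last arc adds $w(V)$ and subtracts the weights of the gaps ending at $\top$. By \eqref{e:gap} the path has length $\Rt(C)$, and by \eqref{e:chains} the longest one has length $B(G)$.

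For the running time, let $n=|V|$ and $k=|S|$. Types without vertices can be dropped, so $1\le k\le n$. Line 1 takes $O(n^3)$ operations: one graph search from each vertex, and one scan of $V$ for each of the $O(n^2)$ values $d_s(a,b)$. Each state then takes $O(kn)$ operations. By the inequality of arithmetic and geometric means, the number of states is
\[
\prod_{s\in S}(|V_s|+1)\le(2n/k)^k\le 2n^k/k.
\]
The total is $O(n^3+n^{k+1})$.
\end{proof}

Every number computed is a signed sum of $O(|V|)$ terms $c(v)$ or $w(v)$. For rational WCETs and fixed $|S|$, the bit complexity is therefore polynomial as well. This completes the proof of the main result.

\section{Comparison with the Original Proof}

The algorithm of \cite{Han2018} rests on its Lemmas 4.2 and 4.3.\footnote{Numbering and comparisons refer to the arXiv version of \cite{Han2018}.} The first unfolds a recurrence by induction and matches the result with $\Rt$ by a two-sided counting argument. The second is a case analysis of the domination relation. Section~\ref{s:alg} uses Lemma~\ref{l:gap} in place of both. In the hardness proof, the reduction of \cite{Han2018} from 3-SAT needs two routes for each variable and an estimate of fractional WCETs, whereas ours gives the exact value of every complete path. In the safety proof, a single charge replaces the execution and waiting totals kept for each segment and each type.

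Domination is not needed for any theorem above, but it can save work in practice. For completeness, we show that Lemma~\ref{l:gap} also yields the correctness of the pruned search of \cite{Han2018}.

That search keeps a pool of paths starting at the source, each with a value. Let $\delta_s(\pi)$ be the last vertex of type $s$ on $\pi$, or $\bot$ if there is none, and put $\para(\bot)=\emptyset$. A path $\pi$ \emph{dominates} a path $\pi'$ with the same last vertex if its value is no smaller and, for each $s$, one of the following holds:
\begin{itemize}
\item $\delta_s(\pi)=\bot$;
\item $\delta_s(\pi)$ and $\delta_s(\pi')$ are vertices, and no descendant of $\delta_s(\pi')$ lies in $\para(\delta_s(\pi))$.
\end{itemize}
Initially the pool holds $\{v_{src}\}$, with value $c(v_{src})$. A step removes a path $\pi$ that has not reached the sink and extends it by each successor $v$ of its last vertex, raising the value by
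\begin{equation}\label{e:inc}
c(v)+w\bigl(\para(v)\setminus\para(a)\bigr),\qquad a=\delta_{\gamma(v)}(\pi).
\end{equation}
An extension enters the pool unless a member dominates it. When only complete paths remain, the largest value is returned.

\begin{corollary}
The pruned search returns $B(G)$, in whatever order the incomplete paths are selected.
\end{corollary}

\begin{proof}
Appending a vertex $v$ of type $s$ replaces $\gap_s(a,\top)$ by $\gap_s(a,v)$ and $\gap_s(v,\top)$. By Lemma~\ref{l:gap}, the vertices that enter $\ivs$ are therefore
\begin{equation}\label{e:new}
\{u\in\para(v):a\prec u\}=\para(v)\setminus\para(a).
\end{equation}
The equality holds because $u\preceq a$ would force $u\prec v$. Since $\para(v_{src})=\emptyset$, the value of every path $\pi$ is $\Rt(\pi)$.

Let $\pi$ dominate $\pi'$, and append the same vertices to both. At each step, the elements $a$ and $a'$ used in \eqref{e:inc} either coincide or are still $\delta_s(\pi)$ and $\delta_s(\pi')$. In the latter case, domination puts the left side of \eqref{e:new} for $a'$ inside the right side for $a$. So $\pi$ gains at least as much as $\pi'$ at every step. It follows that after each step of the search, the pool holds a prefix of an optimal complete path. No path is generated twice, so the search ends, and it returns $B(G)$.
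\end{proof}

This corollary concerns correctness only. The running time in Theorem~\ref{t:alg} is that of Algorithm~\ref{a:main}, and we make no claim about which method is faster on typical inputs.

\section{Related Work}

The closest work is that of Han et al.\ \cite{Han2018}. The bounds $B$ and $B_1$, their safety and self-sustainability, the hardness of computing $B$, and its tractability for fixed $|S|$ are all theirs. We also keep two of their devices: remembering the last vertex of each type, and using a unit-weight vertex beside the rest of the graph to detect whether a path meets its type. What this paper adds is the gap decomposition and the shorter proofs. We know of no earlier simplification of their argument.

Tracing a critical path backwards through a schedule is due to Graham \cite{Graham1966,Graham1969}, and Jaffe \cite{Jaffe1980} extended this analysis to typed tasks. The proof of Theorem~\ref{t:safe}, like the one in \cite{Han2018}, is a form of that argument.

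He, Sun, Lv and Liu \cite{He2023} gave a linear-time bound for typed DAG tasks, at the price of being slightly larger. He, Lv and Guan \cite{He2021} showed how to compute a related bound for untyped DAG tasks with arbitrary vertex priorities. These results concern bounds other than $B(G)$.

Unrolling a graph into layers colored by its vertices is a standard construction. It appears, for instance, in a hardness proof for rainbow paths in temporal graphs \cite{TGL2020}. Cohen et al.\ \cite{Cohen2021} proved that finding a path with the most colors in a vertex-colored DAG is NP-hard, and this is the problem that the reduction in Theorem~\ref{t:hard} passes through. Searching a graph whose nodes are tuples of vertices of a DAG is also classical, as in the pebbling algorithm of Fortune, Hopcroft and Wyllie \cite{FHW1980}.

\section{Conclusion}

We have given short proofs that \textbf{NEW-B-2} is safe for a single typed DAG task under work-conserving scheduling, strongly NP-hard to compute for a variable number of types, and computable in polynomial time for a fixed number of types. The main saving comes from passing to the complement of the interfering set. Its disjoint gaps turn the bound into a longest path length, which can be found in $O(|V|^3+|V|^{|S|+1})$ arithmetic operations.

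\end{document}
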